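# A Short Proof of the s-ID Criterion for Causal Effects in a Sub-Population

Claude

*Autonomous unpublished manuscript*

## Abstract

The s-ID problem asks whether a causal effect in a selected sub-population is determined by the causal graph and the observational distribution of that sub-population. Abouei, Mokhtarian, and Kiyavash showed that, when all variables are observed, one d-separation test decides the question. Their proof that the test is necessary uses a series of graph reductions and Gaussian calculations. We give a short, elementary proof of the full theorem. Whenever the test fails, we pass random signs along at most four directed paths and obtain two models that agree on the sub-population but disagree on the effect. The construction treats arbitrary sets of treatments and outcomes directly, and no variable needs more than 16 values.

## 1 Introduction

Observational data describe how variables occur together, whereas a causal effect $P_{\mathbf X}(\mathbf Y)$ describes how outcomes $\mathbf Y$ respond when treatments $\mathbf X$ are set from outside. If all variables are observed and the causal graph is known, a positive observational distribution determines every such effect (Pearl 2009). This can fail when units enter the data through a selection mechanism.

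**Identifiability in a sub-population.** Let $S=1$ be the event that a unit is selected. Abouei, Mokhtarian, and Kiyavash (2024), henceforth AMK, characterized the graphs in which $P(\mathbf V\mid S=1)$ determines $P_{\mathbf X}(\mathbf Y\mid S=1)$. The difficult direction is necessity, for which they use nine lemmas and a non-recoverability theorem of Bareinboim, Tian, and Pearl (2014). They reduce sets of variables to single variables, prune the graph to a few normal forms, and evaluate a pair of Gaussian-mixture models on each form. Much of this work goes into controlling how various paths intersect.

**An example.** Our argument extends an observation about the graph $Y\to X\to S$. Let $Y$ be uniform on $\{\pm1\}$, and let $X=Y$ with probability $3/4$ and $X=-Y$ otherwise. Select a unit with probability $3/4$ if $X=1$ and $1/4$ if $X=-1$. Among selected units, $Y=1$ has probability $5/8$.

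Now take a second model whose whole population has this selected distribution of $(Y,X)$, and in which every unit is selected. The two models produce the same data. After an intervention on $X$, however, the probability of $Y=1$ among selected units is $1/2$ in the first model and $5/8$ in the second. The intervention removes a bias caused by selection through $X$, but leaves a bias that was present from the start.

This paper makes two contributions.

- We prove the AMK criterion (Theorems 1 and 2) by reproducing this example in every graph that fails the test. Each path receives its own coordinate in the variables it visits, so intersections between paths need no analysis.
- Our counterexamples have finite domains. The criterion therefore remains necessary when only finite-valued models are allowed (Corollary 1).

## 2 Preliminaries

Bold capitals denote sets of variables. In a directed acyclic graph (DAG) $\mathcal G$, we write $Pa(V)$ for the parents of $V$ and $Anc(V)$ for its ancestors, including $V$. The graph $\mathcal G_{\underline{\mathbf X}\overline{\mathbf Z}}$ results from deleting the edges out of $\mathbf X$ and the edges into $\mathbf Z$.

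An interior vertex of a path is a *collider* if both of its edges on the path point to it. The path is *active* given $\mathbf C$ if every collider is an ancestor of a member of $\mathbf C$ and no other interior vertex lies in $\mathbf C$. We write $(\mathbf X\perp\!\!\!\perp\mathbf Y\mid\mathbf C)_{\mathcal G}$ if no active path joins $\mathbf X$ to $\mathbf Y$.

A structural equation model (SEM) with graph $\mathcal G$ sets $V=f_V(Pa(V),\varepsilon_V)$ for each vertex, with independent noises $\varepsilon_V$. As in AMK, the domains of the variables are not prescribed, and a function may ignore some of its arguments. For continuous variables, sums are read as integrals. An intervention on $\mathbf X$ replaces the equations of $\mathbf X$ by constants.

We use three standard facts (Pearl 2009), all only for sufficiency.

- **Local Markov property.** Given its parents, a variable is independent of its non-descendants.
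- **Truncated factorization.** After an intervention on $\mathbf X$, the other variables have joint distribution $\prod_{V\notin\mathbf X}P(V\mid Pa(V))$.
- **Rule 2 of do-calculus.** For disjoint sets, if $(\mathbf X\perp\!\!\!\perp\mathbf Y\mid\mathbf Z,\mathbf C)_{\mathcal G_{\underline{\mathbf X}\overline{\mathbf Z}}}$, then $P_{\mathbf X,\mathbf Z}(\mathbf Y\mid\mathbf C)=P_{\mathbf Z}(\mathbf Y\mid\mathbf X,\mathbf C)$ wherever $P_{\mathbf Z}(\mathbf X,\mathbf C)>0$.

## 3 The s-ID Problem

This section states the definition and results of AMK and outlines our argument. Complete proofs are in Appendices A and B.

### 3.1 Problem Formulation

Let $\mathcal G^s$ be a DAG over $\mathbf V\cup\{S\}$, where the selection variable $S$ is binary and has no children. Write $P^s(\cdot)=P(\cdot\mid S=1)$ and $P^s_{\mathbf X}(\cdot)=P_{\mathbf X}(\cdot\mid S=1)$. In the latter, the intervention precedes the conditioning.

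**Definition 1 (s-ID).** Let $\mathbf X,\mathbf Y\subseteq\mathbf V$ be disjoint. The effect $P^s_{\mathbf X}(\mathbf Y)$ is *s-ID* in $\mathcal G^s$ if any two SEMs with graph $\mathcal G^s$ that have the same strictly positive $P^s(\mathbf V)$ also have the same $P^s_{\mathbf X}(\mathbf Y)$.

### 3.2 Conditions for s-Identifiability: Singleton Case

**Theorem 1 (AMK).** *For distinct $X,Y\in\mathbf V$, the effect $P^s_X(Y)$ is s-ID exactly when $X\notin Anc(S)$ or $(X\perp\!\!\!\perp Y\mid S)_{\mathcal G^s_{\underline X}}$.*

We obtain this as a special case of Theorem 2, so it needs no separate argument.

### 3.3 Conditions for s-Identifiability: Multivariate Case

Fix disjoint $\mathbf X,\mathbf Y\subseteq\mathbf V$. With ancestors taken in $\mathcal G^s$, put

$$\mathbf X_1=\mathbf X\cap Anc(S),\qquad \mathbf X_2=\mathbf X\setminus Anc(S),\qquad \mathbf W=\mathbf V\setminus(\mathbf X_2\cup Anc(S)).$$

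**Proposition 1 (AMK).** *Every SEM with graph $\mathcal G^s$ and $P^s(\mathbf V)>0$ satisfies*

$$P^s_{\mathbf X_2}(\mathbf V\setminus\mathbf X_2)=P^s(Anc(S)\setminus\{S\})\prod_{W\in\mathbf W}P^s(W\mid Pa(W)).\tag{1}$$

**Theorem 2 (AMK).** *The effect $P^s_{\mathbf X}(\mathbf Y)$ is s-ID in $\mathcal G^s$ if and only if*

$$\mathbf X_1=\varnothing\quad\text{or}\quad(\mathbf X_1\perp\!\!\!\perp\mathbf Y\mid\mathbf X_2,S)_{\mathcal G^s_{\underline{\mathbf X_1}\overline{\mathbf X_2}}}.\tag{2}$$

*In that case it is given by (1) and*

$$P^s_{\mathbf X}(\mathbf Y)=\frac{1}{P^s(\mathbf X_1)}\sum_{\mathbf V\setminus(\mathbf X\cup\mathbf Y)}P^s_{\mathbf X_2}(\mathbf V\setminus\mathbf X_2),\tag{3}$$

*where the denominator is $1$ if $\mathbf X_1$ is empty.*

*Sketch of proof.* *Sufficiency.* Combine Proposition 1 with Rule 2.

*Necessity.* An active path supplies a vertex $Z$ that reaches $S$ through $\mathbf X$. We place a random sign at $Z$ and bias it in the two ways described in the introduction: by selection in one model, and at its source in the other. The active path also lets us correlate this sign with an outcome, among selected units, along routes that avoid $\mathbf X$. After the intervention, the outcome is biased in the second model only. ∎

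The models in this proof are small, which gives a slight strengthening.

**Corollary 1.** *Theorem 2 remains true if Definition 1 is restricted to SEMs in which each variable takes at most 16 values.*

### 3.4 A Sound and Complete Algorithm

Algorithm 1 of AMK tests (2), returns (3) with (1) substituted if the test succeeds, and reports failure otherwise. Its soundness and completeness are the two directions of Theorem 2.

## 4 Related Work

### Causal Inference in a Sub-Population

The closest work is AMK, which contains the only earlier proof of necessity that we know. Our sufficiency argument is theirs in condensed form. Our Lemma 1 is related to their observation that only the first and last colliders of an active path matter. The new part is the pair of models, which works without first making the paths disjoint or isolating a single treatment.

Abouei, Mokhtarian, Kiyavash, and Grossglauser (2024) give a sound algorithm for graphs with latent variables and conjecture that it is complete. Chen, Zoeter, and Mooij (2024) approach s-ID through a conditioning operation on causal models and refer to AMK for completeness. Qiu et al. (2026) relate the criterion to identifiability conditions on classes of distributions. Chen and Mooij (2026) give a complete algorithm for ancestral graphs under selection. Failure of their algorithm certifies non-identifiability in some graph of the represented class, whereas Theorem 2 concerns a prescribed DAG.

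### Constructions of Counterexamples

The ingredients of our models have precedents. Bareinboim, Tian, and Pearl (2014) prove non-recoverability by matching a selected distribution with a model in which selection is uninformative, and our opening example is of that kind. Parity constructions appear in Shpitser and Pearl (2006). Variables with several coordinates are used by Lee, Correa, and Bareinboim (2019) and Kivva et al. (2022). Passing dependence along an active path is familiar from completeness proofs for d-separation (Meek 1995). Lemma 2 is the finite case of the $h$-transform (Doob 1957).

## 5 Conclusion and Future Work

The necessity of the s-ID criterion comes from one ambiguity: selection at the end of a Markov chain can be imitated by changing the chain's initial distribution and transitions. Separate coordinates let us place this ambiguity in any graph that fails the criterion. It would be interesting to learn whether the same device helps with the completeness conjecture for latent variables, which we do not address.

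## Appendix A: Preliminary Lemmas

**Lemma 1.** *If (2) fails, there are vertices $Z,Z'\in\mathbf V\setminus\mathbf X$, possibly equal, and the following directed paths in $\mathcal G^s$:*

- *$\mathcal P_1$ from $Z$ to $S$, meeting $\mathbf X$;*
- *$\mathcal P_2$ from $Z'$ to some $Y\in\mathbf Y$, avoiding $\mathbf X$ and possibly of length zero;*
- *when $Z\ne Z'$, also $\mathcal P_3$ from $Z$ to $S$ and $\mathcal P_4$ from $Z'$ to $S$, both avoiding $\mathbf X$.*

*The paths may share vertices and edges.*

*Proof.* In $\mathcal H=\mathcal G^s_{\underline{\mathbf X_1}\overline{\mathbf X_2}}$, the vertices of $\mathbf X_1\cup\{S\}$ have no children and those of $\mathbf X_2$ have no parents. In particular, a directed path of $\mathcal H$ with endpoints outside $\mathbf X$ avoids $\mathbf X$.

Take a path in $\mathcal H$ from some $X\in\mathbf X_1$ to some $Y\in\mathbf Y$ that is active given $\mathbf X_2\cup\{S\}$. From each end, walk along it against the arrows as far as possible. This displays the path as

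$$X\leftarrow\cdots\leftarrow Z\ \cdots\ Z'\rightarrow\cdots\rightarrow Y,$$

where $Z=Z'$ and $Z'=Y$ are allowed. Both $Z$ and $Z'$ have an outgoing edge on the path, so neither lies in $\mathbf X_1\cup\{S\}$. Neither lies in $\mathbf X_2$, since each is either $Y$ or an interior non-collider.

Let $\mathcal P_2$ be the segment from $Z'$ to $Y$. Let $\mathcal P_1$ be the segment from $Z$ to $X$ followed by a directed path from $X$ to $S$ in $\mathcal G^s$. By acyclicity, this concatenation is a path.

If $Z\ne Z'$, following the arrows from either of them toward the other leads to a collider. Every collider is an ancestor of $S$ in $\mathcal H$, because $\mathbf X_2$ has no parents there. Thus both $Z$ and $Z'$ have directed paths to $S$ in $\mathcal H$, which we take as $\mathcal P_3$ and $\mathcal P_4$. ∎

**Lemma 2.** *Let $a_0,\dots,a_k$ be a finite-state Markov chain with positive joint distribution, and let $A$ be an event of positive probability determined by $a_k$. Then*

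$$P(a_0,\dots,a_{k-1}\mid A)=P(a_0\mid A)\prod_{i=1}^{k-1}P(a_i\mid a_{i-1},A).$$

*Proof.* Given $a_{i-1}$, the pair $(a_i,a_k)$ is independent of the earlier states. Hence $P(a_i\mid a_0,\dots,a_{i-1},A)=P(a_i\mid a_{i-1},A)$, and the chain rule gives the claim. ∎

## Appendix B: Proofs of Main Results

### Proof of Proposition 1

The set $Anc(S)$ contains the parents of all its members and is disjoint from $\mathbf X_2$. Its distribution is therefore the product of its own factors, both before and after an intervention on $\mathbf X_2$. The truncated factorization gives

$$P_{\mathbf X_2}(\mathbf V\setminus\mathbf X_2,S=1)=P(Anc(S)\setminus\{S\},S=1)\prod_{W\in\mathbf W}P(W\mid Pa(W)).$$

Since $S$ is a non-descendant of each $W\in\mathbf W$, we have $P(W\mid Pa(W))=P^s(W\mid Pa(W))$. Dividing by $P_{\mathbf X_2}(S=1)=P(S=1)$ yields (1). ∎

### Proof of Theorem 2

**Sufficiency.** Assume (2). As just noted, intervening on $\mathbf X_2$ preserves the distribution of $Anc(S)$, so $P^s_{\mathbf X_2}(\mathbf X_1)=P^s(\mathbf X_1)>0$. Therefore

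$$P^s_{\mathbf X}(\mathbf Y)=P^s_{\mathbf X_2}(\mathbf Y\mid\mathbf X_1)=\frac{P^s_{\mathbf X_2}(\mathbf X_1,\mathbf Y)}{P^s(\mathbf X_1)},$$

where the first equality is Rule 2, or is trivial if $\mathbf X_1=\varnothing$. This is (3), and by (1) it depends only on $P^s(\mathbf V)$.

**Necessity.** Assume that (2) fails, and take the vertices and paths of Lemma 1.

**Constructing $\mathcal M_1$ and $\mathcal M_2$.** A *sign* is a random element of $\{\pm1\}$. It is *fair* if its mean is $0$, and it is a *flip* if its mean is $1/2$. Each variable of $\mathbf V$ will be a tuple of signs.

A *wire* along a directed path $U_0\to\cdots\to U_m$ takes as input a sign $c_0$ stored at $U_0$ and sets

$$c_i=c_{i-1}\eta_i\qquad(1\le i\le m),$$

where $\eta_i$ is a fresh independent flip included in the noise of $U_i$. The *output* of the wire is $c_m$. The vertex $U_i$ stores $c_i$ in a coordinate reserved for this wire. The one exception is $S$, which only computes $c_i$ inside its structural function.

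Store a fresh fair sign $\zeta$ at $Z$. If $Z'\ne Z$, store another fresh fair sign $\zeta'$ at $Z'$; otherwise put $\zeta'=\zeta$. Install the following wires.

- Wire 1 carries $\zeta$ along $\mathcal P_1$. Call its signs $a_0=\zeta,a_1,\dots,a_k$, and let $A=\{a_k=1\}$.
- Wire 2 carries $\zeta'$ along $\mathcal P_2$. Its output $\psi$ is a coordinate of $Y$.
- If $Z\ne Z'$, wires 3 and 4 carry $\zeta$ along $\mathcal P_3$ and $\zeta'$ along $\mathcal P_4$, and $B$ is the event that their outputs agree. If $Z=Z'$, let $B$ be the sure event.

Every variable on no wire is an independent fair sign. Setting $S=\mathbb 1_{A\cap B}$ completes $\mathcal M_1$.

The model $\mathcal M_2$ differs in two respects. It sets $S=\mathbb 1_B$, and it draws the stored signs of wire 1, using fresh noise at each vertex, from

$$P^{\mathcal M_1}(a_0\mid A)\qquad\text{and}\qquad P^{\mathcal M_1}(a_i\mid a_{i-1},A)\quad(1\le i<k).$$

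In both models each variable is a function of its parents and its own noise, so both are SEMs with graph $\mathcal G^s$.

**Comparing $P^s(\mathbf V)$.** Let $\mathbf a=(a_0,\dots,a_{k-1})$. Let $R$ collect the randomness outside wire 1: the flips of the other wires, the variables on no wire, and $\zeta'$ if $Z'\ne Z$. Then $\mathbf V$ is a function of $(\mathbf a,R)$, and $\psi$ and $\mathbb 1_B$ are functions of $(\zeta,R)$. These functions are the same in both models.

In both models, $R$ has the same law and is independent of wire 1. Lemma 2 thus gives

$$P^{\mathcal M_1}(\mathbf a,R\mid A)=P^{\mathcal M_2}(\mathbf a,R).$$

Conditioning both sides on $B$, we obtain $P^{\mathcal M_1}(\mathbf V\mid S=1)=P^{\mathcal M_2}(\mathbf V\mid S=1)$.

This distribution is strictly positive. In $\mathcal M_1$ each stored sign has its own fair sign or flip, so every value of $\mathbf V$ has positive probability. Given any such value, the flips at $S$ make all outputs arriving at $S$ equal to $1$ with positive probability, and then $S=1$.

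**Comparing $P^s_{\mathbf X}(\mathbf Y)$.** Set $\mathbf X$ to any value $\mathbf x$. By Lemma 1, this overwrites at least one sign of wire 1, but neither $\zeta$ nor any sign of another wire. Hence $\zeta$, $\psi$, and $B$ are unaffected.

In $\mathcal M_1$, the output $a_k$ becomes a constant times a nonempty product of flips of wire 1. So $A$ has positive probability and is now independent of $(\zeta,R)$. In both models, therefore,

$$\mathbb E_{\mathbf x}[\psi\mid S=1]=\mathbb E[\psi\mid B].\tag{4}$$

Let $\rho_j$ be the product of the flips of wire $j$, with $\rho_j=1$ for an absent or zero-length wire. Put $\rho=\rho_2\rho_3\rho_4$. This is a product of some number $\ell\ge 0$ of flips, independent of $\zeta$.

We claim that $\psi=\zeta\rho$ on $B$, and that $B$ is independent of $(\zeta,\rho)$. Both statements are immediate if $Z=Z'$. Otherwise $B=\{\zeta'=\zeta\rho_3\rho_4\}$ and $\psi=\zeta'\rho_2$, which gives the first. The second holds because $\zeta'$ is fair and independent of $(\zeta,\rho_2,\rho_3,\rho_4)$. Thus (4) equals

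$$\mathbb E[\zeta\rho]=2^{-\ell}\,\mathbb E[\zeta].$$

In $\mathcal M_1$, the sign $\zeta$ is fair. In $\mathcal M_2$, it has the law $P^{\mathcal M_1}(\zeta\mid A)$. Since $P^{\mathcal M_1}(A\mid\zeta)=(1+2^{-k}\zeta)/2$, Bayes' rule shows that this law has mean $2^{-k}$. Consequently,

$$\mathbb E^{\mathcal M_1}_{\mathbf x}[\psi\mid S=1]=0\qquad\text{and}\qquad\mathbb E^{\mathcal M_2}_{\mathbf x}[\psi\mid S=1]=2^{-(k+\ell)}.$$

As $\psi$ is a function of $\mathbf Y$, the two models disagree on $P^s_{\mathbf X}(\mathbf Y)$. The effect is not s-ID. ∎

### Proofs of Theorem 1 and Corollary 1

Theorem 1 is Theorem 2 with $\mathbf X=\{X\}$ and $\mathbf Y=\{Y\}$.

For Corollary 1, sufficiency passes to any subclass of SEMs. For necessity, each variable of $\mathbf V$ in $\mathcal M_1$ and $\mathcal M_2$ is either a single sign or a tuple with at most one sign per wire. It therefore takes at most $2^4=16$ values. ∎
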